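# CONVERSE DUALITY IN INFINITE PROGRAMMING WITHOUT CONCAVITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A programme whose activity is a function of time is naturally posed on a cone in a function space, and it is useful to know when a solution of its dual provides a solution of the programme itself. The dual of Wolfe [1] involves only those multipliers for which the Lagrangian satisfies a stationarity condition, and in infinite dimensions there may be very few of these.

Hanson [2] gave a converse duality theorem for concave programmes in Banach spaces, assuming that the dual constraint mapping can be continuously inverted. The theorems of Huard [3], Craven and Mond [4] and Craven [5] use non-degeneracy of the second derivative of the Lagrangian. The strict converse theorem in Mangasarian [6] presupposes a primal solution. More recent converse theorems, such as those of Dinh, Goberna, López and Volle [7], concern the Lagrangian dual and use convexity and weak local compactness.

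It is shown here that the order of the activity space can replace concavity and second derivatives. Suppose that every bounded increasing sequence has a norm convergent subsequence, as in $L^p$ for $1\le p<\infty$. Then, for locally Lipschitz data, a local solution of the dual satisfies the Kuhn-Tucker conditions whenever it gives an isolated and essential critical point of the Lagrangian, in the sense of Section 3 (Theorem 1). These two requirements concern a single multiplier, and they allow degenerate maxima and degenerate saddle points. No constraint qualification is used.

The condition on the cone is also necessary, in every Banach space. If the space has a Fréchet differentiable norm, it is necessary even for continuously differentiable data (Theorem 2). For concave programmes weak cluster points suffice, and this gives a form of Hanson's theorem which needs neither inversion nor reflexivity (Theorem 3).

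The proof of Theorem 1 adapts the pseudo-gradient method, in the form due to Chang [8]. The field is made to point essentially into the cone, so that no Palais-Smale condition is needed for the perturbed Lagrangians. The definition of an essential point is modelled on the essential values of Degiovanni and Lancelotti [9]. Theorem 2 uses an ordered variant of the twisted tubes of Azagra and Jiménez-Sevilla [10], and Theorem 3 uses the ordering argument of Brézis and Browder [11].

## 2. Notation and definitions

Let $X$ and $Z$ be real Banach spaces, and let $P\subset X$ and $Q\subset Z$ be closed convex cones, which need not be pointed or have interior points. In $X$ the relation $x\geqq y$ means $x-y\in P$. The cones of continuous linear functionals non-negative on $P$ and on $Q$ are written $P^*$ and $Q^*$. The following property of $P$ will be considered.

**(N)** Every norm-bounded increasing sequence has a norm convergent subsequence.

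It holds in finite dimensions, and for the fully regular cones of Krasnosel'skii [12], in which all such sequences converge. These include the positive cones of $L^p$ and $\ell^p$, $1\le p<\infty$, and of spaces of measures. It fails for the positive cones of $c_0$, $C[0,1]$ and $L^\infty[0,1]$, and for $P=X$ in infinite dimensions.

The programme $\langle f,g\rangle$ is to maximise $f(x)$ subject to $x\in P$ and $g(x)\in Q$, where $f:X\to\mathbb R$ and $g:X\to Z$. (The vector objective of [2] enters the theorems there only through a fixed scalarisation.) Its Lagrangian is
$$\Phi(x,z^*)=f(x)+z^*(g(x)).$$
It is always assumed that $\Phi(\cdot,z^*)$ is locally Lipschitz for each $z^*\in Q^*$. This is so if $f$ and $g$ are continuously differentiable, or continuous and concave, concavity of $g$ being understood with respect to $Q$.

For a locally Lipschitz function $h$, let $\partial h(x)$ be Clarke's generalised gradient, and put
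$$h_\circ(x;v)=\min\{\xi(v):\xi\in\partial h(x)\}.$$
The following facts are taken from [13, Chapter 2].

- The set $\partial h(x)$ is non-empty, convex and weak\* compact. It consists of the derivative if $h$ is continuously differentiable, and it is the usual subdifferential or superdifferential if $h$ is convex or concave.
- The function $h_\circ$ is lower semicontinuous in $(x,v)$, superadditive and positively homogeneous in $v$, and superadditive in $h$. It does not exceed the lower directional derivative. Hence along a continuously differentiable curve $w$ one has $(h\circ w)'\ge h_\circ(w;w')$ almost everywhere.
- If $F$ is continuously differentiable on $\mathbb R^2$, then $\partial[F(h_1,h_2)]\subset F_1\,\partial h_1+F_2\,\partial h_2$, where $F_1,F_2$ are its partial derivatives.

## 3. The dual problem

A triple $s=(x,z^*,x^*)$ is feasible if
$$x\in P,\qquad z^*\in Q^*,\qquad x^*\in\partial_x\Phi(x,z^*),\qquad -x^*\in P^*. \tag{1}$$
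The dual problem is to minimise
$$t(s)=\Phi(x,z^*)-x^*(x)$$
over feasible triples. For continuously differentiable data this is the dual of [2]; subgradients were introduced into such duals by Schechter [14].

Let $s_0=(x_0,z_0^*,x_0^*)$ be feasible and put $t_0=t(s_0)$. It is a *local solution* if $t(s)\ge t_0$ for all feasible $s$ with $(x,z^*)$ in some norm neighbourhood of $(x_0,z_0^*)$. It satisfies the *Kuhn-Tucker conditions* if
$$g(x_0)\in Q,\qquad z_0^*(g(x_0))=0,\qquad x_0^*(x_0)=0, \tag{2}$$
and then $f(x_0)=t_0$. To obtain (2) it is enough to prove that
$$\Phi(x_0,z^*)\ge t_0\quad\text{for all } z^*\in Q^*. \tag{3}$$
Indeed (3) shows that $z^*(g(x_0))$ is bounded below on the cone $Q^*$, so that $g(x_0)\in Q$. With $z^*=0$ it gives $z_0^*(g(x_0))-x_0^*(x_0)\le0$, and both terms of this sum are non-negative.

Subtracting from the Lagrangian its tangent at $x_0$, define
$$H(y)=\Phi(y,z_0^*)-x_0^*(y)-t_0 .$$
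Then $H(x_0)=0$ and $0\in\partial H(x_0)$. For $y\in P$, the slope of $H$ in the directions admitted by $P$ is
$$\lambda(y)=\sup\{H_\circ(y;v): v=p-\sigma y,\ p\in P,\ \sigma\ge0,\ \|v\|\le1\}.$$
Write $B_r=\{y\in P:\|y-x_0\|\le r\}$. The point $x_0$ will be called *isolated* if (I) holds and *essential* if (II) holds.

**(I)** For some $r>0$, every sequence $y_n\in B_r$ with $H(y_n)\to0$ and $\lambda(y_n)\to0$ converges to $x_0$.

**(II)** For each $r>0$ there is $\delta>0$ such that no continuous mapping
$$\varphi:\{y\in B_r:H(y)\ge0\}\to\{y\in P:H(y)>0\}$$
satisfies $\|\varphi(y)-y\|\le\delta$ for all $y$.

Both conditions hold at a strong local maximum of $H$ on $P$, that is, when $H\le0$ on some $B_r$ and $H(y_n)\to0$ in $B_r$ implies $y_n\to x_0$. Condition (I) also holds if $x_0$ is interior to $P$ and $H$ has a continuous derivative with a continuous local inverse, since $\lambda=\|H'\|$ near $x_0$.

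Condition (II) holds under local linking (compare [15]). Let $X=X_1\oplus X_2$, with $\dim X_1<\infty$ and continuous projection $\pi$ onto $X_1$. Suppose that for small $y\in X_1$ one has $x_0+y\in P$ and $H(x_0+y)\ge0$, while $H(x_0+y)\le0$ for small $y\in X_2$ with $x_0+y\in P$. If $\varphi$ existed for a small $\delta$, then $y\mapsto y-\pi(\varphi(x_0+y)-x_0)$ would map the ball of radius $\|\pi\|\delta$ in $X_1$ into itself. At a Brouwer fixed point $\varphi(x_0+y)\in x_0+X_2$, contradicting $H(\varphi(x_0+y))>0$.

For example, let $P$ be the positive cone of $L^2[0,1]$, let $x_0=1$, let $\pi$ be the projection onto the constants, and let
$$H(x_0+y)=\|\pi y\|^4-\|y-\pi y\|^4 .$$
This is a saddle with zero second derivative. It satisfies (II) by linking. It satisfies (I) because the direction $2\pi y-y$ gives $\lambda(x_0+y)\ge2\|y\|^3$ for $\|y\|\le\frac12$.

For given $z^*\in Q^*$ and $\tau>0$ put
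$$G(y)=t_0-\Phi(y,z^*),\qquad h=H-\tau G,\qquad z_\tau^*=\frac{z_0^*+\tau z^*}{1+\tau}. \tag{4}$$

**LEMMA.** *If $y\in P$, $\varepsilon>0$ and*
$$h_\circ(y;p-\sigma y)\le\varepsilon\sigma\quad\text{for all } p\in P,\ \sigma\ge0, \tag{5}$$
*then there is a feasible $s=(y,z_\tau^*,x^*)$ with $(1+\tau)(t(s)-t_0)\le h(y)+\varepsilon$.*

**PROOF.** The expression $\xi(p-\sigma y)-\varepsilon\sigma$ is affine in $(p,\sigma)$, and is affine and continuous in $\xi$ on the weak\* compact convex set $\partial h(y)$. By the minimax theorem [16], the supremum over $(p,\sigma)$ and the minimum over $\xi$ may be interchanged. Thus a single $\xi\in\partial h(y)$ satisfies $-\xi\in P^*$ and $-\xi(y)\le\varepsilon$. Now
$$\Phi(\cdot,z_\tau^*)=t_0+\frac{h+x_0^*}{1+\tau}.$$
Hence $x^*=(\xi+x_0^*)/(1+\tau)$ gives a feasible triple, and $(1+\tau)(t(s)-t_0)=h(y)-\xi(y)$. ∎

**THEOREM 1.** *If*

*(i) $P$ has property* (N),

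*(ii) $s_0$ is a local solution of the dual problem, and*

*(iii) $x_0$ is isolated and essential,*

*then $s_0$ satisfies the Kuhn-Tucker conditions and $f(x_0)=t(s_0)$. If also $H\le0$ on $B_r$, then $x_0$ maximises $f$ over the points $y\in B_r$ with $g(y)\in Q$.*

**PROOF.** Suppose that (3) fails for some $z^*$, so that $G(x_0)>0$ in the notation (4). Choose positive $r,\kappa,C,L$ such that:

- $\kappa\le G\le C$, and $G$ has Lipschitz constant $L$, on the ball of radius $3r$ about $x_0$;
- (I) holds on $B_{2r}$;
- $t(s)\ge t_0$ for all feasible $s$ whose first two components are within $2r$ of $x_0$ and $z_0^*$.

Let $0<\delta\le r$ be arbitrary and put $\eta=\delta/4$. A mapping $\varphi$ will be constructed which contradicts (II).

By (I) there is $c>0$ such that
$$\lambda(y)>2c\quad\text{whenever } y\in B_{2r},\ \|y-x_0\|\ge\eta,\ |H(y)|\le c. \tag{6}$$
Take $\tau$ so small that
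$$\tau C\le c,\qquad \tau L\le c,\qquad \tau C\le c\eta,\qquad \|z_\tau^*-z_0^*\|\le 2r.$$
Put $\varepsilon=\tau\kappa/3$ and
$$W=\{y\in B_{2r}:-\tau C\le h(y)<-\varepsilon\}.$$

*Construction of a field.* To each $y\in W$ assign $p_y\in P$, $\sigma_y\ge0$ and an open ball $U_y\subset X$ about $y$, as follows. Write $v_y(w)=p_y-\sigma_yw$.

If $\|y-x_0\|<\eta$, call $y$ an inner point. Here (5) must fail, since otherwise the lemma would give $t(s)<t_0$. By lower semicontinuity the choice can be made so that
$$h_\circ(w;v_y(w))>\varepsilon\sigma_y\quad\text{and}\quad\|w-x_0\|<\eta\qquad(w\in U_y). \tag{7}$$

If $\|y-x_0\|\ge\eta$, call $y$ an outer point. Since $|H(y)|=|h(y)+\tau G(y)|\le\tau C\le c$, (6) provides $v=p_y-\sigma_yy$ with $\|v\|\le1$ and $h_\circ(y;v)>2c-\tau L\ge c$. Thus it can be arranged that
$$h_\circ(w;v_y(w))>c\|v_y(w)\|\qquad(w\in U_y). \tag{8}$$

Combine the fields $v_y$ by a locally finite, locally Lipschitz partition of unity on $U=\bigcup U_y$, subordinate to this covering. The result is a locally Lipschitz field $V=V_1+V_2$, where $V_1$ comes from the inner points and $V_2$ from the outer points. Here
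$$V_1(w)=p(w)-\sigma(w)w,\qquad p(w)\in P,\quad\sigma(w)\ge0,$$
and $V_1(w)=0$ if $\|w-x_0\|\ge\eta$. By (7), (8) and superadditivity,
$$h_\circ(w;V(w))>\varepsilon\sigma(w)+c\|V_2(w)\|\qquad(w\in U). \tag{9}$$
Thus $h$ increases strictly along solutions of $w'=V(w)$. The whole field has the form $\tilde p(w)-\tilde\sigma(w)w$ with $\tilde p(w)\in P$. By variation of constants, a solution starting in $P$ therefore remains in $P$.

*The solutions stay near their starting points.* Let $A=\{y\in B_r:H(y)\ge0\}$, on which $h\ge-\tau C$. Take $y\in A$ with $h(y)<-2\varepsilon$. Let $w(\theta)$, $0\le\theta<T$, be the maximal solution in $U$ starting at $y$. Let $T_1\le T$ be the supremum of the times at which $h(w(\theta))<-2\varepsilon$. By (9),
$$\varepsilon\int_0^{T_1}\sigma(w)\,d\theta+c\int_0^{T_1}\|V_2(w)\|\,d\theta\le\tau C\le c\eta. \tag{10}$$
So before time $T_1$ the solution travels a length at most $\eta$ outside the open ball of radius $\eta$ about $x_0$. If it has not met this ball by time $\theta<T_1$, then $\|w(\theta)-y\|\le\eta$. If it has, then both $y$ and $w(\theta)$ are within $2\eta$ of $x_0$. In either case
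$$\|w(\theta)-y\|\le\delta,\qquad w(\theta)\in B_{2r}\qquad(0\le\theta<T_1). \tag{11}$$

*The solutions reach the level $-2\varepsilon$.* Suppose that $T_1=T$, and let $\theta_n\uparrow T$. Then
$$w(\theta_n)+\int_0^{\theta_n}\bigl(\sigma(w)w-V_2(w)\bigr)d\theta=y+\int_0^{\theta_n}p(w)\,d\theta. \tag{12}$$
By (10) and (11), the integral on the left converges and the left side is bounded. The right side is an increasing sequence. By (N), a subsequence of $w(\theta_n)$ therefore converges to a point $\bar w\in B_{2r}$, and
$$h(\bar w)=\sup_{\theta<T}h(w(\theta))\in[-\tau C,-2\varepsilon].$$
Hence $\bar w\in W\subset U$. The solution starting at $\bar w$ soon reaches a level above $h(\bar w)$. By continuous dependence, so does the solution starting at any $w(\theta_n)$ sufficiently near $\bar w$. This contradicts the last formula, and so $T_1<T$.

Put $\varphi(y)=w(T_1)$, so that $h(\varphi(y))=-2\varepsilon$. For $y\in A$ with $h(y)\ge-2\varepsilon$ put $\varphi(y)=y$. The points of $B_{2r}$ at level $-2\varepsilon$ lie in $U$, and $h$ increases strictly along solutions. Hence the time of crossing this level depends continuously on $y$, and $\varphi$ is continuous on $A$. By (11), $\|\varphi(y)-y\|\le\delta$, and
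$$H(\varphi(y))=h(\varphi(y))+\tau G(\varphi(y))\ge-2\varepsilon+\tau\kappa>0.$$
Since $\delta$ was arbitrarily small, this contradicts (II). Therefore (3) and (2) hold.

Finally, if $y\in P$, $g(y)\in Q$ and $H(y)\le0$, then
$$f(y)\le\Phi(y,z_0^*)=t_0+H(y)+x_0^*(y)\le t_0=f(x_0). \tag{13}$$
∎

Neither part of (iii) can be omitted. With $P=X=\mathbb R$, $Q=[0,\infty)$ and $g(x)=x-1$, the triple $(0,0,0)$ solves the dual both for $f(x)=x^3$ and for $f(x)=0$, although $g(0)<0$. In the first case only (II) fails, and in the second only (I).

## 4. The necessity of the condition on the cone

**THEOREM 2.** *If $P$ does not have property* (N), *there is a programme with $Q=[0,\infty)\subset\mathbb R$, $f$ locally Lipschitz and $g$ affine, such that*

*(i) $g(x)>0$ for some $x\in P$,*

*(ii) $s_0=(0,0,0)$ is the only feasible point of the dual,*

*(iii) $H(y)\le-\alpha\|y\|^2$ for $\|y\|\le1$ and some $\alpha>0$, so that $x_0=0$ is isolated and essential, and*

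*(iv) $g(x_0)<0$.*

*If $X$ has an equivalent norm which is Fréchet differentiable away from the origin, $f$ may be taken continuously differentiable.*

**PROOF.** In the last case the differentiable norm is used throughout.

*An increasing path.* There is a bounded increasing sequence $(c_n)_{n\ge0}$ whose terms are at mutual distances at least $3d$, for some $d>0$. By Baire's theorem some $a\in X^*$ takes distinct values at its terms. After passing to a subsequence, and changing the sign of $a$ if necessary, $a(c_n)$ is strictly increasing. Translate so that $c_0=0$.

Only finitely many terms can lie at distance less than $d$ from a given finite-dimensional subspace, since bounded sets in that subspace are totally bounded. A further subsequence, still beginning with $0$, therefore satisfies
$$\operatorname{dist}(c_n,\operatorname{span}\{c_0,\dots,c_{n-1}\})\ge d\qquad(n\ge1).$$
Let $K_n$ be the segment $[c_n,c_{n+1}]$ and let $M=\sup\|c_n\|$. If $k\ge n+2$, the distance from $(1-\theta)c_k+\theta c_{k+1}$ to $K_n$ is at least $\max(\theta d,\ d-2M\theta)\ge d^2/(d+2M)$. After rescaling the sequence, and $M$ with it, we may suppose that
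$$\operatorname{dist}(K_n,K_k)\ge20\qquad(|n-k|\ge2). \tag{14}$$

*A function adapted to the path.* Put $\rho_n=\operatorname{dist}(\cdot,K_n)$, a convex function, and $\rho=\inf_n\rho_n$. By (14), at any point at most two indices have $\rho_k\le9$, and two such indices are consecutive. Hence the sets
$$R_n=\{x:\min(\rho_n,\rho_{n+1})<6,\ \ \rho_k>8\text{ for all }k\ne n,n+1\}$$
are open, and their union is $\{\rho<6\}$.

Define the continuously differentiable function
$$\omega_n(u)=\begin{cases}0,&u\le0,\\ 2^{n-2}u^2,&0\le u\le2^{1-n},\\ u-2^{-n},&u\ge2^{1-n},\end{cases}$$
for which $0\le\omega_n'\le1$. On $R_n$ put
$$m=\rho_{n+1}+2^{-n}-\omega_n(\rho_{n+1}-\rho_n).$$
Only consecutive sets $R_n,R_{n+1}$ can meet. On their intersection $\rho_{n+1}<6$ and $\rho_n,\rho_{n+2}>8$, so both definitions give $\rho_{n+1}+2^{-n}$. Thus $m$ is well defined on $\{\rho<6\}$. It has local Lipschitz constant $1$, and $\rho\le m\le\rho+2$.

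Let $\chi$ be a smooth non-decreasing function, equal to $0$ on $(-\infty,3]$ and to $1$ on $[5,\infty)$. Put $b=\chi(m)$ where $\rho<6$, and $b=1$ where $\rho>5$. Then $b$ is Lipschitz, and it vanishes where $\rho\le1$. In particular $b(x)=0$ for $\|x\|\le1$, while $b(x)=1$ for $\|x\|>M+5$.

It will be shown that for each $x\in X$ there is $p\in P$ with
$$a(p)>0,\qquad \xi(p)\le0\quad\text{for all }\xi\in\partial b(x). \tag{15}$$
If $\rho(x)>5$, take $p=c_1$. Otherwise $x\in R_n$ for some $n$, and by the chain rule
$$\partial b(x)\subset\chi'(m)\bigl[\omega_n'\,\partial\rho_n(x)+(1-\omega_n')\,\partial\rho_{n+1}(x)\bigr],$$
where $\omega_n'$ is evaluated at $\rho_{n+1}(x)-\rho_n(x)$. There are two cases.

Suppose $\rho_n(x)<\rho_{n+1}(x)$. A point $y$ of $K_n$ nearest to $x$ is then different from $c_{n+1}$. So $p=c_{n+1}-y$ is a positive multiple of $c_{n+1}-c_n$, whence $p\in P$ and $a(p)>0$. Both $\rho_n(x+p)$ and $\rho_{n+1}(x+p)$ are at most
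$$\|x+p-c_{n+1}\|=\rho_n(x)<\rho_{n+1}(x).$$
By convexity, every subgradient of either function at $x$ is non-positive at $p$.

Suppose $\rho_{n+1}(x)\le\rho_n(x)$. Then $\omega_n'=0$. Since $\rho_{n+1}(x)<6$ and $\rho_{n+2}(x)>8$, a point $y$ of $K_{n+1}$ nearest to $x$ is different from $c_{n+2}$. With $p=c_{n+2}-y$ one has $\rho_{n+1}(x+p)\le\rho_{n+1}(x)$, and (15) follows as before.

*The programme.* Put $q=M+6$ and
$$\psi(x)=\sum_{i\ge0}q^{-2i}\,b(q^ix).$$
The $i$-th term is locally constant outside the shell $q^{-i}\le\|x\|\le(q-1)q^{-i}$, and these shells are disjoint. Near any $x\ne0$ at most one term is therefore non-constant, so (15) holds at $x$ with $\psi$ in place of $b$.

The function $\psi$ is Lipschitz, vanishes at $0$ and is positive elsewhere. Its Lipschitz constant on the ball $\|x\|\le q^{-i}$ is $O(q^{-i})$. If $q^{-i-1}<\|x\|\le q^{-i}$, the term of index $i+2$ shows that $\psi(x)\ge q^{-4}\|x\|^2$.

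Define
$$f(x)=-\psi(x)e^{-a(x)},\qquad g(x)=a(x)-1 .$$
Let $z^*\ge0$ and $x\ne0$, and take $p$ from (15) for $\psi$. Every $x^*\in\partial_x\Phi(x,z^*)$ has the form
$$x^*=-e^{-a(x)}\xi+\bigl(\psi(x)e^{-a(x)}+z^*\bigr)a,\qquad\xi\in\partial\psi(x).$$
Thus $x^*(p)>0$, which violates (1). At $x=0$ one has $\partial_x\Phi=\{z^*a\}$, and $a(c_1)>0$ forces $z^*=0$. This proves (ii). Since $H=f$, (iii) follows. A large multiple of $c_1$ gives (i), and (iv) is clear.

Finally let the norm be Fréchet differentiable. At $x\notin K_n$, with nearest point $y$, the convex function $\rho_n$ is touched from above by $\|\cdot-y\|$, and so is Fréchet differentiable. The Fréchet derivative of a continuous convex function is continuous on any open set where it exists [17]. As $b=0$ on $\{\rho<1\}$, it follows that $b$ is continuously differentiable. By the estimate of the Lipschitz constants near $0$, so are $\psi$ and $f$. ∎

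Theorems 1 and 2 together show that (N) is necessary and sufficient for converse duality to hold at all isolated and essential points of all locally Lipschitz programmes on $P$. Theorem 1 does not contain the theorems which assume an invertible, possibly indefinite, second derivative on an arbitrary cone. Theorem 2, with $P=X$ an infinite-dimensional Hilbert space, shows that in that generality first-order smoothness and a quadratic maximum are not enough.

## 5. Concave programmes

**THEOREM 3.** *If*

*(i) $f$ and $g$ are continuous and concave,*

*(ii) every bounded increasing sequence in $X$ has a weak cluster point,*

*(iii) $s_0$ solves the dual problem, and*

*(iv) every sequence $y_n\in P$ with $H(y_n)\to0$ converges weakly to $x_0$,*

*then $x_0$ solves the programme $\langle f,g\rangle$ and $f(x_0)=t(s_0)$. If the convergence in (iv) is in norm, it suffices that $s_0$ be a local solution.*

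**PROOF.** By concavity $H\le0$. Weakly convergent sequences are bounded, so by (iv) the set $\{y\in P:H(y)\ge-\beta\}$ is bounded for some $\beta>0$. Concavity then gives $\alpha,R>0$ such that $H(y)\le-\alpha\|y-x_0\|$ for $y\in P$ with $\|y-x_0\|\ge R$.

Fix $z^*\in Q^*$ and use the notation (4). As $G$ is convex and continuous, $G(y)\ge G(x_0)-L\|y-x_0\|$ for some $L>0$. Let $\tau<\alpha/L$, $\varepsilon=\tau^2$, and
$$S=\{y\in P:h(y)\ge h(x_0)\}.$$
On $S$ one has $H(y)\ge-\tau L\|y-x_0\|$, and therefore
$$\|y-x_0\|<R,\qquad H(y)\ge-\tau LR\qquad(y\in S). \tag{16}$$
The set $S$ is weakly closed, and $h$ is bounded above on it.

For $y,y'\in S$ write $y\prec y'$ if, for some $\mu\in(0,1]$,
$$y'\geqq\mu y\quad\text{and}\quad h(y')\ge h(y)+\varepsilon\log(1/\mu).$$
This relation is reflexive and transitive. Starting from $y_0=x_0$, choose $y_{n+1}\succ y_n$, with factor $\mu_n$, so that
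$$h(y_{n+1})\ge\sup\{h(y):y\succ y_n\}-2^{-n}. \tag{17}$$
Then $h(y_n)$ increases to a finite limit $\ell$. The products $\nu_n=\prod_{k\ge n}\mu_k$ satisfy $\varepsilon\log(1/\nu_n)\le\ell-h(y_n)$, so $\nu_n\to1$.

The sequence $\nu_ny_n$ is bounded and increasing. By (ii) it has a weak cluster point $\bar y$, which is also a weak cluster point of $y_n$. Thus $\bar y\in S$, $h(\bar y)\ge\ell$ and $\bar y\geqq\nu_ny_n$. It follows that $\bar y\succ y_n$ for all $n$. By (17), no $y\succ\bar y$ has $h(y)>h(\bar y)$. Consequently
$$h(y)\le h(\bar y)+\varepsilon\log(1/\mu)\quad\text{whenever } y\geqq\mu\bar y,\ 0<\mu\le1.$$
Taking $y=(1-\theta\sigma)\bar y+\theta p$ and letting $\theta\downarrow0$ gives (5) at $\bar y$.

By (16) and (iv), $\bar y\to x_0$ weakly as $\tau\to0$. The lemma and (iii) give $h(\bar y)\ge-\tau^2$. When $\bar y\to x_0$ in norm, local optimality gives the same inequality for small $\tau$. Since $H\le0$, it follows that $G(\bar y)\le\tau$. By weak lower semicontinuity $G(x_0)\le0$. This is (3), and (13) completes the proof. ∎

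Hypothesis (ii) holds for every cone in a reflexive space, and for every cone with property (N). It cannot simply be omitted. If $P=X$ is not reflexive, some $a\in X^*$ does not attain its norm [18]. For $f(x)=-\frac12\|x\|^2$ and $g(x)=a(x)-1$, the only feasible triple is then $(0,0,0)$, although $g(0)<0$.

The inversion hypothesis of [2] is stated somewhat loosely. The comparison will be made with the form which an invertible second derivative supplies: $H$ is concave and Fréchet differentiable, and there is a continuous mapping $e\mapsto y(e)$, defined near $0$ in $X^*$, with $y(0)=x_0$ and $H'(y(e))=e$. This implies both (ii) and the norm form of (iv).

To see this, put $\Gamma(e)=\sup_y[H(y)-e(y-x_0)]$. Near $0$ the supremum is attained at $y(e)$, so $0\le\Gamma(e)=o(\|e\|)$. Taking the supremum over $\|e\|=r$ gives $r\|y-x_0\|\le o(r)-H(y)$, uniformly in $y$, and this yields (iv) in norm.

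Next, $x_0-y(e)$ is a continuous selection of subgradients of $\Gamma$, and is therefore its Fréchet derivative [17]. Since $H(y)=o(\|y-x_0\|)$, the function $\Gamma$ has a positive lower bound on each small sphere about $0$. For small $x^{**}\in X^{**}$, Ekeland's principle [17], applied to $\Gamma-x^{**}$ on the corresponding ball, gives interior points $e_n$ with $x_0-y(e_n)\to x^{**}$ in norm. Hence $X$ is reflexive, and (ii) holds.

Inversion in this sense is thus possible only in reflexive spaces, whereas Theorems 1 and 3 apply also to the positive cones of $L^1$ and of spaces of measures.
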